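# Graphon Learning: $N$ Unaligned Graphs Buy Only a Factor of $\log N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a graphon from a collection of graphs without vertex correspondence is a basic task in graph machine learning. Many algorithms align the graphs and then pool them, but it has not been known how much pooling can achieve. We determine, up to powers of $\log N$, the minimax rate for learning an $\alpha$-Hölder graphon, $\alpha>1/4$, from $N$ independent $n$-vertex graphs in squared Gromov–Wasserstein distance. For dense graphs, $1/2\le\alpha<1$ and $N\le\exp(n^c)$, the rate is $(n\log N)^{-\alpha}$ up to a power of $\log\log N$. The collection is therefore worth about as much as one graph on $n\log N$ vertices. For $\alpha\ge1$, polynomially many dense graphs give exactly the same rate as one.

## 1 Introduction

Many data sets consist of numerous graphs, each with its own vertices. A standard way to model such a collection is to fit one graphon to it, which can then be used to generate new graphs or to augment training data (see, for example, [1], [2]). Because the graphs share no vertices, learning methods typically match them to one another, using Gromov–Wasserstein barycenters [3], joint sorting [4] or spectral alignment [5].

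Formally, a graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Relabeling $[0,1]$ does not change the model, so error is measured by
$$\delta^2(U,W)=\inf_\pi\iint\big(U(x,y)-W(x',y')\big)^2\,d\pi(x,x')\,d\pi(y,y'),$$
where $\pi$ ranges over couplings of two uniform distributions. This pseudometric is the invariant $L^2$ distance of graph limit theory [1, Ch. 8]. It is also the Gromov–Wasserstein distance used in [3].

Minimax theory for graphons has concentrated on a single observed graph [6]–[9]. For one dense graph on $n$ vertices and an $\alpha$-Hölder graphon with $\alpha<1$, Klopp, Tsybakov and Verzelen [8] bound the squared error by $O(n^{-\alpha})$. The dominant error comes from the random positions of the vertices. Since $N$ graphs contain $Nn$ vertices, one might expect pooling to reduce this error polynomially in $N$. We know of no earlier result that determines the dependence on $N$ over a Hölder class.

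Theorem 1 shows that, for $\alpha\ge1/3$, every estimator gains at most a power of $\log N$. It also shows that a logarithmic gain can be achieved, with no assumption that the graphs can be aligned.

### 1.1 Unaligned samples from a Hölder graphon

Fix $2\le d\le n$ and put $\rho=d/n$. To sample a graph from $W$, draw independent uniform positions $x_1,\dots,x_n\in[0,1]$ and join each pair $i<j$ independently with probability $\rho W(x_i,x_j)$. Call the resulting law $P_W$. The dense case is $d=n$. We observe $N$ independent graphs with law $P_W$, without their positions.

Fix $\alpha,M>0$, and let $\ell$ be the largest integer strictly below $\alpha$. The class $\mathcal H$ consists of the graphons whose partial derivatives of orders $1,\dots,\ell$ are bounded by $M$, and whose derivatives of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $M$. The minimax risk is
$$R=R(n,d,N)=\inf_{\widehat W}\sup_{W\in\mathcal H}\mathbb E\,\delta^2(\widehat W,W).$$
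Estimators may be randomized and may know $\alpha,M,d$. Implied constants depend only on $\alpha$, $M$ and, in part c below, $\gamma$.

### 1.2 The main result

**Theorem 1.** *Let $\kappa=\max\{\alpha,1/2\}$.*

*a) If $\alpha>1/4$, then for all $N\ge1$,*
$$R\lesssim (Nnd)^{-\frac{\alpha}{1+\alpha}}+\frac{\log d}{d}+n^{-\kappa}.$$

*b) For all $\alpha>0$ and $N\ge1$,*
$$R\gtrsim (Nnd)^{-\frac{\alpha}{1+\alpha}}+\frac{\log d}{d}\Big(1+\frac{\log N}{\log d}\Big)^{-4-2\alpha}+\mathbf 1_{\{\alpha<1\}}\,(n\log 2N)^{-\kappa}.$$

*c) Let $1/2\le\alpha<\gamma\le1$. There is $c>0$ such that, whenever $d\ge n^\gamma$ and $3\le N\le\exp(n^c)$,*
$$R\lesssim\Big(\frac{(\log\log N)^3}{n\log N}\Big)^{\alpha}.$$

Parts a and b agree up to powers of $\log 2N$ at every sparsity level. Three cases are worth spelling out.

- For dense graphs, $1/2\le\alpha<1$ and $N\le\exp(n^c)$, parts b and c give the rate $(n\log N)^{-\alpha}$ up to a factor $(\log\log N)^{3\alpha}$.
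- If $\alpha\ge1/2$, $d\le n^\alpha$, and $N$ is at most a fixed power of $d$, then $R$ has order exactly $(\log d)/d$, with constants depending on that power. The condition on $d$ is automatic for $\alpha\ge1$.
- For dense graphs and $1/4<\alpha<1/3$, pooling helps polynomially until $N$ reaches about $n^{(1-3\alpha)/(2\alpha)}$. Beyond that it gains at most a factor of order $\sqrt{\log N}$.

### 1.3 Shared versus fresh vertices

When several graphs are observed on the same vertices, as in [10], averaging them removes edge noise. In our model every graph has fresh vertices. If the edge rule has symmetries, each graph reveals its positions only up to its own unknown symmetry. The fluctuations of the positions then cannot simply be averaged away.

This is the difficulty met in multi-reference alignment, and Section 3.1 adapts the two-frequency construction of Bandeira, Niles-Weed and Rigollet [11]. The additional work is to control all couplings, rather than only rotations. Part c uses deconvolution with a band-limited kernel, as in [12], [13]. We deconvolve each graph in its own coordinates and average only scores that do not depend on coordinates.

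## 2 Proof of Theorem 1, part a

We fit one graphon to all the graphs by least squares, and return the fitted probability matrix of a randomly chosen graph. Lemmas 2 and 3 bound the fitting error by the method of [7], [8]. Lemma 4 bounds the error due to the random positions.

Write $|\cdot|_2$ for the Euclidean norm, and $\|\cdot\|$ for the root mean square of the entries of a vector or matrix. Put $W[x]=(W(x_i,x_j))_{i,j}$ and $\beta=\min\{\alpha,1\}$. The members of $\mathcal H$ are uniformly $\beta$-Hölder.

**Lemma 2.** *Let $Y$ have independent Bernoulli$(\rho\theta_e)$ entries, where $\theta\in[0,1]^E$. Let $\hat\theta$ minimize $|Y-\rho f|_2$ over a finite set $\mathcal F\subset[0,1]^E$. Then*
$$\mathbb E|\hat\theta-\theta|_2^2\le3\min_{f\in\mathcal F}|f-\theta|_2^2+32\rho^{-1}\log(2|\mathcal F|).$$

**Proof of Lemma 2:** Put $\xi=Y-\rho\theta$. For $|t|\le1$ we have $\mathbb Ee^{t\xi_e}\le e^{\rho t^2}$. Hence
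$$T=\max_{f\in\mathcal F}\big(|\langle\xi,f-\theta\rangle|-\rho|f-\theta|_2^2/4\big)$$
satisfies $\mathbb Ee^{T/4}\le2|\mathcal F|$, so $\mathbb ET\le4\log(2|\mathcal F|)$. Expanding $|Y-\rho\hat\theta|_2^2\le|Y-\rho f|_2^2$ gives $\rho|\hat\theta-\theta|_2^2\le3\rho|f-\theta|_2^2+8T$. ∎

**Lemma 3.** *Let $x^g$ be the positions in graph $g$. There are estimators $\widehat\Theta^g$, with values in a finite set of symmetric $[0,1]$-valued matrices, such that*
$$\frac1N\sum_{g=1}^N\mathbb E\|\widehat\Theta^g-W[x^g]\|^2\lesssim(Nnd)^{-\frac\alpha{1+\alpha}}+\frac{\log d}d.$$

**Proof of Lemma 3:** Let $k=\lceil\min\{d^{1/(2\beta)},(Nnd)^{1/(2+2\beta)}\}\rceil$. In the supremum norm, $\mathcal H$ has a $k^{-\beta}$-net of size $e^{O(k^2)}$ [14]. Consider all tuples $(V[z^g])_{g\le N}$ with $V$ in the net and $z^g\in\{1/k,\dots,1\}^n$.

Condition on the positions and apply Lemma 2 to the entries above the diagonal. The resulting error is at most a constant times
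$$k^{-2\beta}+\frac{k^2}{Nnd}+\frac{\log k}{d}+\frac1n\ \lesssim\ (Nnd)^{-\frac\beta{1+\beta}}+\frac{\log d}{d},$$
where $1/n$ accounts for the diagonal. If $\alpha>1$, the first term on the right is at most $1/d$. ∎

We identify an $n\times n$ matrix with the corresponding step function on $n$ equal intervals.

**Lemma 4.** *If $\alpha>1/4$, then $\mathbb E\,\delta^2(W[x],W)\lesssim n^{-\max\{\beta,1/2\}}$.*

**Proof of Lemma 4:** Up to a constant, $\delta^2(W[x],W)$ is at most the optimal transport cost between the empirical measure $\mu_n$ of $x$ and the uniform measure, for the cost $|u-v|^{2\beta}$. The expected quadratic cost is $O(1/n)$ [15], so Jensen's inequality handles $\beta\ge1/2$.

For $\beta<1/2$ the cost is a metric. By Kantorovich duality, it suffices to compare the integrals of $2\beta$-Hölder functions. Telescope such a function along its dyadic averages. This bounds the cost by a constant times
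$$\sum_{j\ge1}2^{-2\beta j}\sum_{I\text{ dyadic},\ |I|=2^{-j}}\big|\mu_n(I)-|I|\big|.$$
The inner sum has mean at most $\sqrt{2^j/n}$. The resulting series is $O(n^{-1/2})$ because $\beta>1/4$. ∎

**Proof of Theorem 1, part a:** Output $\widehat\Theta^g$ for a uniformly random $g$, and combine Lemmas 3 and 4 by the triangle inequality. When $\alpha>1$, use $1/n\le1/d$. ∎

## 3 Proof of Theorem 1, part b

We prove the three terms separately, starting with the last. The first two constructions are pairs of graphons that are far apart but generate almost the same graphs. For these we use Le Cam's two-point bound [16]:
$$U,W\in\mathcal H,\quad \mathrm{TV}(P_U,P_W)\le\frac1{2N}\quad\Longrightarrow\quad R\ge\frac{\delta^2(U,W)}{16}.\tag{1}$$
The third construction is a packing.

### 3.1 The sampling term

Assume $\alpha<1$, so that $1/2\le\kappa<1$. We work on the circle $\mathbb R/\mathbb Z$, write $|t|$ for the distance to $0$, and put $\chi(t)=e^{2\pi\mathrm it}$. The Weierstrass function
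$$f(t)=\sum_{j\ge0}a_j\cos(2\pi3^jt),\qquad a_j=3^{-j\kappa},$$
is $\kappa$-Hölder. For odd $m\ge3$ and $0<\varepsilon\le1/4$, let $\mu_\pm$ have density
$$p_\pm(x)=1+\varepsilon\cos(2\pi x)\pm\varepsilon\cos(2\pi mx).$$

**Lemma 5.** *Let $(X,X')$ be any coupling of $\mu_+$ and $\mu_-$, and let $(Y,Y')$ be an independent copy. Then*
$$\Delta:=\mathbb E\big(f(X-Y)-f(X'-Y')\big)^2\gtrsim(\varepsilon/m)^{2\kappa}.$$

**Proof of Lemma 5:** We show that a coupling with small $\Delta$ is close to a rotation or reflection, and then that no such map is suitable.

All nonzero even Fourier coefficients of $\mu_\pm$ vanish. Thus the functions $\chi(\pm3^jX)$, $j\ge0$, are orthonormal in the $L^2$ space of the coupling. So are the functions $\chi(\pm3^jX')$. Let $P_j$ project onto the span of $\chi(\pm3^jX)$, and define $P_j'$ likewise.

The numbers $s_{jl}=\operatorname{tr}(P_jP_l')/2$ are nonnegative, with row and column sums at most $1$. The two kernels in $\Delta$ represent the operators $\frac12\sum a_jP_j$ and $\frac12\sum a_jP_j'$. For $j\ne l$ we have $a_ja_l\le\frac7{16}(a_j^2+a_l^2)$, since $3^\kappa\ge\sqrt3$. Therefore
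$$\Delta=\sum_ja_j^2-\sum_{j,l}a_ja_ls_{jl}\ \ge\ \frac18\sum_ja_j^2b_j,\qquad b_j:=1-s_{jj}.\tag{2}$$

Here $s_{jj}=g_j+h_j$, where
$$g_j=|\mathbb E\chi(3^j(X'-X))|^2,\qquad h_j=|\mathbb E\chi(3^j(X'+X))|^2.$$
Let $v=\chi(3^jX')$ and $w=P_jv$. Then $\mathbb E|v-w|^2=b_j$, $|v|=1$ and $|w|\le\sqrt2$. Since the even Fourier coefficients vanish, $\operatorname{Var}(|w|^2)=2g_jh_j$. Consequently
$$2g_jh_j\le\mathbb E(|w|^2-1)^2\le(1+\sqrt2)^2b_j\le6b_j.\tag{3}$$

Replacing $X'$ by $-X'$ preserves $\mu_-$ and $\Delta$, so we may assume $g_0\ge h_0$. Put $Z=(X'-X)-(Y'-Y)$. Then $1-g_j=\mathbb E(1-\cos2\pi3^jZ)$, which gives $1-g_{j+1}\le9(1-g_j)$.

Let $J\le\infty$ be the first index with $b_J>1/200$. If $J>0$, then $g_0\ge1/3$. If $j<J$ and $g_j\ge1/3$, then (3) gives $1-g_j=b_j+h_j\le10b_j\le1/20$, and hence $g_{j+1}\ge1/3$. By induction, $1-g_j\le10b_j$ for all $j<J$. For finite $J$, we also have $\sum_{j\ge J}a_j^2\le\frac32a_J^2\le300a_J^2b_J$. With (2), this yields
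$$\sum_ja_j^2(1-g_j)\le2400\Delta.$$

For $t\ne0$, some $j\ge0$ has $1/6\le3^j|t|\le1/2$. For this $j$, we have $a_j^2(1-\cos2\pi3^jt)\ge|t|^{2\kappa}$. Hence $\mathbb E|Z|^{2\kappa}\le2400\Delta$. Fix a suitable value $\phi$ of $Y'-Y$ and apply Jensen's inequality. Then $\omega=\mathbb E|X'-X-\phi|$ satisfies $\omega^{2\kappa}\le2400\Delta$.

Finally, comparing the Fourier coefficients of $X'$ and $X+\phi$ at frequencies $1$ and $m$ gives
$$\tfrac\varepsilon2|1-\chi(\phi)|\le2\pi\omega,\qquad\tfrac\varepsilon2|1+\chi(m\phi)|\le2\pi m\omega.$$
Since $2\le|1+\chi(m\phi)|+m|1-\chi(\phi)|$, we obtain $\omega\ge\varepsilon/(4\pi m)$. ∎

Now let $m$ be the least odd integer at least $\min\{n,3+\log_2N\}$, and let $\varepsilon^2=m/(32n)\le1/16$. The quantile functions $Q_\pm$ of $\mu_\pm$ on $[0,1]$ are $2$-Lipschitz. Thus, for a small constant $c'>0$,
$$W_\pm(x,y)=\tfrac12+c'f\big(Q_\pm(x)-Q_\pm(y)\big)$$
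belongs to $\mathcal H$. By Lemma 5, $\delta^2(W_+,W_-)\gtrsim(nm)^{-\kappa}\gtrsim(n\log2N)^{-\kappa}$.

A common rotation of the points $Q_\pm(x_i)$ does not change the edge probabilities. So $P_{W_+}$ and $P_{W_-}$ arise, by the same random mechanism, from points with joint densities
$$q_\pm(y)=\int_0^1\prod_{i=1}^np_\pm(y_i+\phi)\,d\phi.$$
The Fourier coefficients of $q_+$ and $q_-$ can differ only at vectors in $\{0,\pm1,\pm m\}^n$ that sum to zero and have an odd number of entries $\pm m$. Such a vector has $l>m$ nonzero entries, and the coefficients there differ by $2(\varepsilon/2)^l$. Parseval's identity gives
$$\int(q_+-q_-)^2\le4\sum_{l=m+1}^n\binom nl\varepsilon^{2l}\le4\sum_{l=m+1}^n\Big(\frac{em}{32l}\Big)^l.$$
This vanishes if $m\ge n$. Otherwise it is at most $8^{-m}\le N^{-2}$. Now (1) gives the last term of part b.

### 3.2 The clustering term

Fix a smooth function $\varphi$ supported in $(0,1)$, with $|\varphi|\le1$, $\varphi(1-t)=-\varphi(t)$ and $\tau:=\int\varphi^2\ge1/2$. For a symmetric $k\times k$ matrix $K$ with entries in $[-1,1]$, put
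$$W_K(x,y)=\tfrac12+a\sum_{i,j}K_{ij}\varphi_i(x)\varphi_j(y),\qquad\varphi_i(x)=\varphi(kx-i+1).$$
There is a constant $0<c_0\le1/4$ such that $W_K\in\mathcal H$ whenever $0\le a\le c_0k^{-\alpha}$.

We use a second moment bound, as is standard for block models [17], together with a counting lemma. For a set $F$ of edges on $\{1,\dots,n\}$, let $\operatorname{rk}F$ be the rank of its adjacency matrix over $\mathbb F_2$. Call $F$ *even* if all its degrees are even.

**Lemma 6.** *If $0<s\le n$, $0\le\vartheta\le s/(12n)$ and $l\ge1$, then*
$$\sum_{F\text{ even},\ \operatorname{rk}F=l}\vartheta^{|F|}\le e^{s(l+1)}.$$

**Proof of Lemma 6:** Suppose $F$ has $v$ nonisolated vertices, and put $w=\max\{v,s\}\le n$. Since $|F|\ge v$,
$$\vartheta^{|F|}\le12^{-v}(w/n)^v(s/w)^{|F|}.$$
There are at most $n^v/v!$ choices for these vertices, and $w^v/v!\le e^{v+s}$. There are at most $2^v$ choices for a set $S$ of $l$ vertices whose rows form a basis of the row space of the adjacency matrix $A$.

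Because $A$ is symmetric, $A_{SS}$ is invertible and $A=A_{\cdot S}A_{SS}^{-1}A_{S\cdot}$. Thus $F$ is determined by its edges meeting $S$. As $s/w\le1$, the sum of $(s/w)^{|F|}$ over the remaining choices is at most $(1+s/w)^{vl}\le e^{sl}$. The lemma follows from $\sum_{v\ge1}(2e/12)^v<1$. ∎

Set
$$r=\Big\lceil\frac{\log_4d}{4\alpha}\Big\rceil,\quad q=4^r,\quad m=4\Big\lceil\frac{\log_2(4N)}r\Big\rceil,\quad k=qm,\quad a=c'm^{-\alpha}\sqrt{\frac{\log d}d}.$$
For a small constant $c'$, we have $a\le c_0k^{-\alpha}$ and $s:=48da^2\le\min\{n,r/4\}$.

Let $H$ be the $q\times q$ Hadamard matrix with entries $(-1)^{u\cdot v'+v\cdot u'}$, indexed by $(u,v),(u',v')\in\mathbb F_2^r\times\mathbb F_2^r$. Let $C^+$ be the adjacency matrix of the $m$-cycle, and obtain $C^-$ by changing the sign of one edge. Take $W_\pm=W_{H\otimes C^\pm}$.

*Separation.* Since $4$ divides $m$, the matrix $C^+$ has rank $m-2$. Every singular value of $C^-$ is at least $2\sin(\pi/m)\ge4/m$. So the kernel $W_+-\frac12$ has rank $k-2q$, while $W_--\frac12$ has $k$ singular values of size at least $4a\tau/(m^2\sqrt q)$. Lifting a kernel to the $L^2$ space of a coupling preserves its nonzero singular values. The Eckart–Young theorem therefore gives
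$$\delta^2(W_+,W_-)\ge8a^2/m^4.\tag{4}$$

*Indistinguishability.* Let $p=\rho/2$, and let $L_\pm$ be the likelihood ratios of $P_{W_\pm}$ with respect to the Erdős–Rényi law $G(n,p)$. Expanding in products of standardized edge indicators gives
$$\mathbb E_{G(n,p)}(L_+-L_-)^2=\sum_F\vartheta^{|F|}\big(t_+(F)-t_-(F)\big)^2.$$
Here $\vartheta=\rho^2a^2/(p(1-p))\le s/(12n)$ and
$$t_\pm(F)=t(F,H)\,t(F,C^\pm)\prod_i\int_0^1\varphi^{\deg_F(i)},$$
where $t(F,K)=\mathbb E\prod_{ij\in F}K_{z_iz_j}$ for independent uniform indices $z_i$.

The product of integrals vanishes unless $F$ is even. If $A$ is the adjacency matrix of $F$, then for independent uniform $u,v\in\mathbb F_2^n$,
$$t(F,H)=\big(\mathbb E(-1)^{u^TAv}\big)^r=2^{-r\operatorname{rk}F}.$$

Suppose $F$ is even and $t(F,C^+)\ne t(F,C^-)$. Then some homomorphism from a component of $F$ to the cycle uses the negative edge an odd number of times. Even degrees force consecutive cycle edges to be used with the same parity, so this homomorphism is onto. The component thus has diameter at least $m/2$, and contains an induced path on $m/2$ vertices. A path on an even number of vertices has full rank over $\mathbb F_2$, so $\operatorname{rk}F\ge m/2$.

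Lemma 6 now gives
$$\mathbb E_{G(n,p)}(L_+-L_-)^2\le4\sum_{l\ge m/2}4^{-rl}e^{s(l+1)}\le4\sum_{l\ge m/2}2^{-rl}\le N^{-2}.$$
Since $m\lesssim1+\log N/\log d$, (1) and (4) give the middle term of part b.

### 3.3 The nonparametric term

To control all couplings at once, we expand a doubly stochastic matrix into permutations and take a union bound over pairs of permutations. This device is used by Lyzinski et al. [18] for graph matching and by McMillan and Smith [9] for block graphons.

Let $a=c_0k^{-\alpha}$, and let $K,K'$ be independent uniform symmetric sign matrices. For a coupling $\pi$, put $D_{ij}=k\int\varphi_i(x)\varphi_j(x')\,d\pi$. The integral in the definition of $\delta^2(W_K,W_{K'})$ equals
$$2a^2\big(\tau^2-k^{-2}\langle KD,DK'\rangle\big).$$
The absolute row and column sums of $D$ are at most $1$. By the Birkhoff–von Neumann theorem, $D$ is a convex combination of signed permutation matrices. Hence
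$$\langle KD,DK'\rangle\le\max_{P,Q}\langle KQ,PK'\rangle,$$
where $P$ and $Q$ range over the $2^kk!$ signed permutation matrices.

By Hoeffding's inequality, each term exceeds $k^2/8$ with probability at most $e^{-k^2/512}$. For large $k$, it follows that $\delta^2(W_K,W_{K'})\ge a^2/4$ except with probability at most $e^{-k^2/1024}$. So there are $\lfloor e^{k^2/2048}\rfloor$ graphons $W_K$ with pairwise squared distances at least $a^2/4$.

Even when the positions are revealed, the Kullback–Leibler divergences between their $N$-graph laws are $O(Nnd\,a^2)$. Take $k=\lceil C(Nnd)^{1/(2+2\alpha)}\rceil$ with $C$ a large constant. Fano's inequality [16] gives $R\gtrsim a^2\gtrsim(Nnd)^{-\alpha/(1+\alpha)}$. This completes the proof of part b. ∎

## 4 Proof of Theorem 1, part c

In each graph we take three disjoint groups of $m=\lfloor n/3\rfloor$ vertices: *anchors*, *calibration vertices* and *test vertices*. The anchors provide coordinates in which learning $W$ reduces to learning a distribution function (Lemma 8). The other two groups produce a candidate graphon and a noisy score that tests whether any given graphon is close to $W$ (Lemma 9). Averaging the scores over many graphs then selects a good candidate.

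Part a gives $R\lesssim n^{-\alpha}$ in the present range of $d$. We may therefore assume that $N$, and hence $n$, is large. Choose $0<c<\alpha/4$ so small that $\eta:=n^{-\alpha/2-c}$ satisfies
$$(nd)^{-\frac\alpha{1+\alpha}}+\frac{\log n}d+n^{-3\alpha/2}=o(\eta^2).$$
Since $\log N\le n^c$, we have $\eta^2\le(n\log N)^{-\alpha}$. All estimates below are uniform over $W\in\mathcal H$.

### 4.1 Coordinates for one graph

Divide $[0,1]$ into $B=\lfloor n^{3/4}\rfloor$ equal cells, so that $B^{-\alpha}\lesssim\eta$. Call $z\in[0,1]^m$ *spread* if every cell contains between $m/(2B)$ and $2m/B$ of its coordinates. For spread $z$, let $\iota_z(\xi)$ be a uniformly chosen index $i$ with $z_i$ in the cell of $\xi$. If $\xi$ is uniform, then
$$\frac1{2m}\le\mathbb P\big(\iota_z(\xi)=i\big)\le\frac2m\quad\text{for every }i.\tag{5}$$

Apply Lemma 3, with one graph, to the anchor subgraph, and call the result $\widehat\Theta$. A *fit* is a pair $(U,z)$ with $U\in\mathcal H$, $z$ spread and $\|U[z]-\widehat\Theta\|\le\eta$. Let $x$ be the true anchor positions. By the Chernoff and Markov inequalities, $(W,x)$ is a fit with probability $1-o(1)$.

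The *profile* of a fit is the curve $\Phi_{U,z}(u)=(U(u,z_j))_{j\le m}$. Its *law* $\lambda_{U,z}$ is the distribution of $\Phi_{U,z}(\xi)$ for uniform $\xi$. Let $\mathsf W$ be the quadratic Wasserstein distance on $(\mathbb R^m,\|\cdot\|)$.

**Lemma 7.** *Any two fits satisfy $\delta(U,U')\lesssim\mathsf W(\lambda_{U,z},\lambda_{U',z'})+\eta$.*

**Proof of Lemma 7:** Write $\Phi,\Phi'$ for the profiles and $w$ for the distance between their laws. Couple uniform variables $\xi,\xi'$ so that $\mathbb E\|\Phi(\xi)-\Phi'(\xi')\|^2=w^2$. Let $\approx$ mean that the root mean square difference is $O(w+\eta)$.

Put $i=\iota_z(\xi)$. By (5), the bound $\|U[z]-U'[z']\|\le2\eta$, and Hölder continuity,
$$\Phi'(z_i')\approx\Phi(z_i)\approx\Phi(\xi)\approx\Phi'(\xi').\tag{6}$$
Independently of these variables, take a copy $(\zeta,\zeta')$ of $(\xi,\xi')$, and put $j=\iota_{z'}(\zeta')$. Then
$$U(\xi,\zeta)\approx U(z_i,\zeta)\approx U'(z_i',\zeta')\approx U'(z_i',z_j')\approx U'(\xi',z_j')\approx U'(\xi',\zeta').$$
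The first, third and fifth steps use Hölder continuity. The second compares coordinate $i$ of $\Phi(\zeta)$ and $\Phi'(\zeta')$. The fourth compares coordinate $j$ of the two ends of (6). In both cases the index is independent of the vectors, so (5) applies. ∎

**Lemma 8.** *From the anchor subgraph one can compute a map $\Gamma:L^2[0,1]\to\mathcal H$, and a rule that labels every other vertex with a point of $(0,1]$ using only its edges to the anchors. Given the anchors' positions and subgraph, the labels are i.i.d., with distribution function $F$, say. With probability $1-o(1)$,*
$$\delta(\Gamma(G),W)\lesssim\|G-F\|_{L^2}^\alpha+\eta\quad\text{for all }G\in L^2[0,1].$$

**Proof of Lemma 8:** If there is no fit, use a constant map and constant labels. Otherwise choose a reference fit $(V,z)$ depending only on $\widehat\Theta$, and let $\Phi$ be its profile. Label a vertex with edge vector $Y$ by a minimizer $\hat u\in\{1/B,\dots,1\}$ of $\|Y-\rho\Phi(u)\|$.

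Condition on the anchors, and suppose that $(W,x)$ is a fit. Let $p$ be the law of a label. For a vertex at position $\xi$, put $i=\iota_x(\xi)$ and let $u^*$ be uniform on the cell of $z_i$. By (5) and spreadness, the law $p^*$ of $u^*$ has density at least $1/4$. Passing through $\Phi(z_i)$ and $\Phi_{W,x}(x_i)$ shows that
$$\mathbb E\|\Phi(u^*)-\Phi_{W,x}(\xi)\|^2\lesssim\eta^2.$$
Lemma 2, applied conditionally on $\xi$, gives the same bound for $\hat u$, because $(\log B)/(\rho m)\lesssim\eta^2$. Thus the images $\Phi_\#p$ and $\Phi_\#p^*$ are both within $O(\eta)$ of $\lambda_{W,x}$.

Let $p'$ be any probability measure on $[0,1]$, with distribution function $F'$. Put $\bar p=(p+p^*)/2$ and $\bar p'=(p'+p^*)/2$. Their distribution functions $H,H'$ increase at rate at least $1/8$. Their monotone coupling $(X,X')$ therefore satisfies the following comparison (compare [15], [19]):
$$\begin{aligned}\mathbb E|X-X'|^2&=2\iint_{0<u<v<1}\big[(H(u)-H'(v))_++(H'(u)-H(v))_+\big]\,du\,dv\\&\le8\|H-H'\|_{L^2}^2=2\|F-F'\|_{L^2}^2.\end{aligned}$$
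Since $\Phi$ is $\alpha$-Hölder, $\mathsf W(\Phi_\#\bar p,\Phi_\#\bar p')\lesssim\|F-F'\|_{L^2}^\alpha$.

Put $w=\mathsf W(\Phi_\#p',\Phi_\#p^*)$. Leaving half the mass in place gives $\mathsf W(\Phi_\#p',\Phi_\#\bar p')\le w/\sqrt2$, and likewise $\mathsf W(\Phi_\#\bar p,\Phi_\#p^*)\lesssim\eta$. The triangle inequality yields $w\le w/\sqrt2+O(\|F-F'\|_{L^2}^\alpha+\eta)$. Hence
$$\mathsf W(\Phi_\#p',\lambda_{W,x})\lesssim\|F-F'\|_{L^2}^\alpha+\eta.\tag{7}$$

Given $G$, choose $p'$ so that $\|F'-G\|_{L^2}$ is within $1/n$ of its infimum. Then choose a fit whose law is closest to $\Phi_\#p'$, up to an error $\eta$, and let $\Gamma(G)$ be its graphon. Taking the first suitable members of countable dense families makes these choices measurable.

We have $\|F'-F\|_{L^2}\le2\|G-F\|_{L^2}+1/n$, and $(W,x)$ is one of the competing fits. So (7) and Lemma 7 finish the proof. ∎

### 4.2 A candidate and a score

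Put $L=(\log N)/20$ and $r^2=C_1\big((\log L)^3/(nL)\big)^\alpha$, where $C_1$ is a large constant.

**Lemma 9.** *From one graph one can compute a random graphon $\widetilde U$ and a random function $S$ on graphons such that:*

1. *$\mathbb P(\delta(\widetilde U,W)\le r)\ge0.9\,e^{-2L}$.*
2. *$|S(U)|\le e^{4L}$ for every $U$.*
3. *For fixed $U$, $\mathbb ES(U)\ge0.8$ if $\delta(U,W)\le r$, and $\mathbb ES(U)\le0.2$ if $\delta(U,W)>3r$.*

**Proof of Lemma 9:** Let $J=\lfloor\log_2(L/\log L)\rfloor$, $k=2^J-1$ and $T=\sqrt{mL}/J$. Let $I$ range over the $k$ dyadic intervals $(a,b]\subseteq(0,1]$ of length greater than $2^{-J}$. Let $h_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Let $\Lambda_I$ be the tent function on $I$ of height $1/2$.

With $\theta_I=\int h_I\,dF$, the piecewise linear interpolant of $F$ at multiples of $2^{-J}$ is $u+\sum_I\theta_I\Lambda_I(u)$. Let $\widehat F$ be the empirical distribution function of the calibration labels, with corresponding coefficients $\hat\theta_I$. Define the observable objects
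$$G_s=\widehat F+\sum_I(s_I-\hat\theta_I)\Lambda_I\quad(s\in\mathbb R^k),\qquad\mathcal B=\big\{s:\max_I|s_I-\hat\theta_I|\le L/\sqrt m\big\}.$$
Since $k\le L/\log L$,
$$T^k\operatorname{vol}(\mathcal B)=(2L^{3/2}/J)^k\le e^{2L}.\tag{8}$$

*An ideal draw.* Let $\psi$ be the probability density proportional to $(\sin(u/4)/u)^4$. It is even, is bounded by $1$, and has finite variance. Its characteristic function $\hat\psi$ is supported in $[-1,1]$. Given the anchors, let $\sigma$ be independent of the labels, with density
$$g(s)=\prod_IT\psi\big(T(s_I-\theta_I)\big)\le T^k.$$

The difference $G_\sigma-F$ is the sum of $\sum_I(\sigma_I-\theta_I)\Lambda_I$ and the interpolation error of $\widehat F-F$. At a point of a dyadic interval $I'$ of length $2^{-J}$, this interpolation error is the centered empirical mean of a function bounded in absolute value by $\mathbf 1_{I'}$. Its variance is thus at most $m^{-1}\int_{I'}dF$. Integrating, we get
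$$\mathbb E\|G_\sigma-F\|_{L^2}^2\lesssim\frac J{T^2}+\frac{2^{-J}}m\lesssim\frac{(\log L)^3}{nL}.$$
Also $\mathbb E|\sigma-\hat\theta|_2^2\lesssim k/T^2+J/m=o(L^2/m)$. Markov's inequality and Lemma 8 show that, for large $C_1$,
$$\mathbb P\big(\sigma\in\mathcal B,\ \delta(\Gamma(G_\sigma),W)\le r\big)\ge0.9.\tag{9}$$

*The candidate.* Take $\widetilde U=\Gamma(G_s)$ with $s$ uniform on $\mathcal B$. By (8), the uniform density is at least $e^{-2L}g$ on $\mathcal B$. So (9) gives statement 1.

*The score.* The density $g$ depends on the unknown $\theta$, but it has a nearly unbiased estimator. Let $u_1,\dots,u_m$ be the test labels, and let $\nu$ be an independent Poisson$(m/2)$ variable. For $t\in[-T,T]^k$, put $f_t=\sum_It_Ih_I$ and
$$Z(t)=\mathbf 1_{\{\nu\le m\}}\prod_{l=1}^\nu\Big(1+\frac{2\mathrm i}mf_t(u_l)\Big).$$
Since $|f_t|\le JT=\sqrt{mL}$, each factor has modulus at most $e^{2L/m}\le2$. In particular, $|Z(t)|\le e^{2L}$.

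Condition on the anchors and the calibration labels. With an infinite supply of test labels and no indicator, the product would have mean exactly $e^{\mathrm i\langle t,\theta\rangle}$. The indicator changes this mean by at most
$$\mathbb E\big[e^{2L\nu/m}\mathbf 1_{\{\nu>m\}}\big]\le e^{2L}\,\mathbb E2^{\nu-m}=e^{2L}(\sqrt e/2)^m=:b.$$
Define
$$\hat g(s)=\operatorname{Re}\frac1{(2\pi)^k}\int_{[-T,T]^k}Z(t)\,e^{-\mathrm i\langle t,s\rangle}\prod_I\hat\psi(t_I/T)\,dt,$$
$$S(U)=\int_{\mathcal B}\hat g(s)\,\mathbf 1_{\{\delta(U,\Gamma(G_s))\le2r\}}\,ds.$$
We have $|\hat g|\le T^ke^{2L}$, so (8) gives statement 2.

By Fourier inversion, the conditional mean of $\hat g(s)$ is within $T^kb$ of $g(s)$. Since $L\le n^{1/4}$, we have $e^{2L}b=o(1)$. Using (8) again,
$$\mathbb ES(U)=\mathbb P\big(\sigma\in\mathcal B,\ \delta(U,\Gamma(G_\sigma))\le2r\big)+o(1).$$
This event contains the event in (9) if $\delta(U,W)\le r$, and is disjoint from it if $\delta(U,W)>3r$. Statement 3 follows. ∎

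**Proof of Theorem 1, part c:** Use $\lfloor N/3\rfloor$ graphs to generate candidates, and another $\lfloor N/3\rfloor$ to generate score functions. Let $\widehat W_1$ be a candidate with the largest average score.

Since $e^{2L}=N^{0.1}$, some candidate is within $r$ of $W$, except with probability $e^{-\Omega(N^{0.9})}$. The scores are bounded by $N^{0.2}$ and are independent of the candidates. By Hoeffding's inequality, every candidate's average score is within $1/4$ of its mean, except with probability $Ne^{-\Omega(N^{0.6})}$. Therefore
$$\mathbb P\big(\delta(\widehat W_1,W)>3r\big)\lesssim L^{-2}.$$

It remains to limit the loss when this fails. Apply part a separately to three unused graphs, and let $\widehat W_0$ be a member of the closest pair of the three estimates. If two estimates are within $u$ of $W$, then $\delta_0:=\delta(\widehat W_0,W)\le3u$. By independence and Markov's inequality, $\mathbb P(\delta_0>u)\lesssim n^{-2\alpha}/u^4$ for all $u>0$.

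Put $t^2=Ln^{-\alpha}$, so that $t\ge3r$ for large $N$. Output $\widehat W_1$ if $\delta(\widehat W_1,\widehat W_0)\le2t$, and output $\widehat W_0$ otherwise. The error never exceeds $\delta_0+2t$. It is at most $3r$ when $\delta_0\le t$ and $\delta(\widehat W_1,W)\le3r$. Hence
$$R\lesssim r^2+\mathbb E\big[\delta_0^2\mathbf 1_{\{\delta_0>t\}}\big]+t^2L^{-2}\lesssim r^2+\frac{n^{-\alpha}}L\lesssim r^2.\qquad∎$$

## 5 Conclusions

For $\alpha>1/4$, the error in learning a graphon from unaligned graphs has three sources: estimating edge probabilities, locating vertices, and sampling their positions. Only the first decreases polynomially with the number of graphs. For dense graphs with $1/2\le\alpha<1$, the effective number of vertices is $n\log N$, up to iterated logarithms, as long as $N\le\exp(n^c)$. A polynomial gain in this range requires assumptions beyond smoothness.

The estimators here are not computationally efficient. We have not determined the exact power of $\log\log N$ in part c, or the exact power of $\log N$ when $\alpha<1/2$. The clustering term is sharp only for $N$ polynomial in $d$. For $\alpha\le1/4$, part b holds but we have not proved a matching upper bound.
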